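# TIKHONOV REGULARISED PROXIMAL ALGORITHMS WITH SEMIDEFINITE PRECONDITIONERS: A SHARP THRESHOLD FOR STRONG CONVERGENCE AND APPLICATIONS TO PRIMAL-DUAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a maximally monotone operator on a Hilbert space, with at least one zero. Battahi, Chbani and Riahi (2026) studied the iteration $C(u_k-u_{k-1})+Mu_k+\varepsilon_ku_k\ni0$ for a coercive preconditioner $C$. We allow any nonzero, bounded, self-adjoint, positive semidefinite $C$, and impose no condition linking $C$ to $M$. We prove that the iterates converge strongly to the minimum norm zero $\bar u$ whenever $0<\varepsilon_k\to0$ and $\limsup_k|1/\varepsilon_{k+1}-1/\varepsilon_k|<2/\|C\|$. The threshold is sharp: in infinite dimension, the iterates can be unbounded when equality holds. For $\varepsilon_k=d\|C\|/(k+\kappa)$, with $d>0$ and $\kappa\ge0$, the residual is $\mathscr O(k^{-\min\{1,(1+d)/2\}})$, and this exponent cannot be improved. If $d\ge1$, then $k$ times the residual converges to $-d\|C\|\bar u$. For convex problems with a saddle point, the results apply to the regularized Chambolle–Pock algorithm, including its critical step size, and to a regularized method of multipliers without a primal proximal term.

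**Keywords.** Composite convex minimization; Degenerate preconditioner; Rate of convergence; Strong convergence; Vanishing Tikhonov regularization.

## 1. Introduction

Our motivating problem is

$$\min_{x\in\mathscr X}\ f(x)+g(Ax),\tag{$\mathscr P$}$$

with Lagrangian $\mathscr L(x,\lambda)=f(x)+\langle\lambda,Ax\rangle-g^*(\lambda)$, under the hypotheses

$$\begin{cases}*\ \ A:\mathscr X\to\mathscr Y\text{ is a bounded linear map between real Hilbert spaces},\\ *\ \ f\text{ and }g\text{ are proper, convex and lower semicontinuous},\\ *\ \ \mathscr L\text{ has a saddle point}.\end{cases}\tag{$\mathbf H_0$}$$

For any $\tau>0$, the saddle points are the zeros of the maximally monotone operator

$$M(x,\lambda)=\tau\big[(\partial f(x)+A^*\lambda)\times(\partial g^*(\lambda)-Ax)\big].\tag{1.1}$$

They form the product of the primal and dual solution sets (see [1]). The zero of least norm therefore consists of the minimum norm solution $\bar x$ of $(\mathscr P)$ and the minimum norm multiplier $\bar\lambda$.

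To compute the least norm zero $\bar u$ of a general maximally monotone operator $M$, Battahi, Chbani and Riahi [2] proposed the scheme

$$C(u_k-u_{k-1})+\xi_k+\varepsilon_ku_k=0,\qquad \xi_k\in Mu_k,\qquad k\ge1,\tag{$S_k$}$$

where $0<\varepsilon_k\to0$. We call $\xi_k$ the residual. A suitable choice of $C$ turns $(S_k)$ into a regularized Chambolle–Pock method [3].

In [2], the operator $C$ is self-adjoint and coercive. Theorem 4.1 of that paper gives $u_k\to\bar u$ when $\sum\varepsilon_k=\infty$ and $\varepsilon_k/\varepsilon_{k+1}\to1$. Its Theorem 4.2 treats parameters of order $1/k$. For $C=I$ and $\varepsilon_k=d/(k-d-1)$, it bounds the residual by $\mathscr O(k^{-\min\{1,d/2\}})$, with an extra factor $\sqrt{\ln k}$ at $d=2$. In this paper we determine what remains true without coercivity, and we find the exact exponent.

Let us place these questions in the literature. The proximal point method converges weakly [4], with residual $\mathscr O(k^{-1/2})$ [5]. A vanishing Tikhonov term, or an anchor, makes the convergence strong; see [6, 7], and [8] for the flow. Anchoring also yields the rate $\mathscr O(1/k)$ [9]. For the coefficient $d/t$, the flow has the rate $\mathscr O(t^{-\min\{1,d\}})$, and corresponding bounds hold for Halpern-type discretizations [10, 11]. Inertial methods built on an everywhere defined nonexpansive map reach $o(1/k)$, with weak convergence in [12] and strong convergence in [13].

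Noncoercive preconditioners arise in the method of multipliers, in ADMM, and in the Chambolle–Pock method at its critical step. Bredies, Chenchene, Lorenz and Naldi [14] developed their weak convergence theory. Halpern variants were studied in [15, 16, 17], and they select a solution through the seminorm induced by $C$. These works require at least that $C$ be *admissible*, meaning that $(C+M)^{-1}C$ is single-valued and everywhere defined. In infinite dimension, they also use continuity properties of $(C+M)^{-1}$ to obtain convergence of the whole iterate. Li, Rockafellar and Sun [18] weaken admissibility in finite dimension. They obtain convergence of the component in the range of $C$, and control the other component under an additional hypothesis.

We assume only that $M$ is maximally monotone with a zero, and that $C\neq0$ is bounded, self-adjoint and positive semidefinite. The subproblems in $(S_k)$ are solved exactly. Our contributions are the following.

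**(a) A sharp threshold for strong convergence.** If $0<\varepsilon_k\to0$ and

$$\limsup_{k\to\infty}\Big|\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\Big|<\frac2{\|C\|},\tag{1.2}$$

then $u_k\to\bar u$ in norm (Theorem 4.1). This needs no admissibility, no closed range and no regularity of $(C+M)^{-1}$. For $\varepsilon_k=d\|C\|/(k+\kappa)$, condition (1.2) reads $d>1/2$. For each $d\in(0,1/2]$, we construct an infinite-dimensional example with unbounded iterates (Theorem 5.1).

**(b) The exact residual exponent.** For $\varepsilon_k=d\|C\|/(k+\kappa)$ and every $d>0$,

$$\|\xi_k\|=\mathscr O\big(k^{-\phi(d)}\big),\qquad \phi(d):=\min\Big\{1,\frac{1+d}2\Big\}\tag{1.3}$$

(Theorem 4.2). The rate $1/k$ thus holds from $d=1$ on, with no logarithm. For $d<1$, the exponent exceeds both the value $d/2$ of [2] and the value $d$ of [10, 11]. It is optimal for $(S_k)$ by Theorem 5.1.

**(c) The leading term.** For the same parameters with $d\ge1$, we prove that $k\xi_k\to-d\|C\|\bar u$ (Theorem 4.2). Under $(\mathbf H_0)$ and linear constraints, this identifies the terms of order $1/k$ in the constraint violation and in the objective error (Theorem 4.4).

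The analysis in [2] compares consecutive iterates. We compare $u_{k+h}$ with $u_k$ for all lags $h$. Time translations are a classical tool for degenerate evolution equations [19]. Here they give a mean square Hölder estimate in the full norm, and a discrete form of the Nikolskii embedding (see [20]) makes this estimate pointwise when its exponent exceeds $1/2$. The lag $h\approx\sqrt k$ gives (1.3). Our examples use a shift operator and sums of independent random variables, in the spirit of [21].

Section 2 contains the basic inequalities and Section 3 the translation estimates. The main theorems and their applications are in Section 4. Section 5 proves sharpness.

## 2. Notations and Preliminaries

Throughout, $\mathscr H$ is a real Hilbert space and

$$\begin{cases}*\ \ M:\mathscr H\to2^{\mathscr H}\text{ is maximally monotone and }M^{-1}0\ne\emptyset,\\ *\ \ C\text{ is bounded, linear, self-adjoint and positive semidefinite, with }\alpha:=\|C\|>0,\\ *\ \ \varepsilon_k>0\text{ and }\varepsilon_k\to0.\end{cases}\tag{$\mathbf H_1$}$$

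We use the following standard facts [1]. The zero set of a maximally monotone operator is closed and convex, and its graph is sequentially weak$\times$strong closed. Every monotone subset of $\mathscr H\times\mathscr H$ extends to a maximally monotone operator. Finally, $C+M$ is maximally monotone. By Minty's theorem, $(S_k)$ therefore defines a unique sequence $u_k=(\varepsilon_kI+C+M)^{-1}Cu_{k-1}$ from any $u_0\in\mathscr H$.

We write $\|u\|_C=\langle Cu,u\rangle^{1/2}$, which is a seminorm, and set

$$\bar u=\operatorname{proj}_{M^{-1}0}(0),\quad e_k=u_k-\bar u,\quad v_k=u_k-u_{k-1},\quad R^2=\alpha^{-1}\|e_0\|_C^2+\|\bar u\|^2 .$$

Dividing $C$, $M$ and $\varepsilon_k$ by $\alpha$ changes neither $u_k$ nor $R$, and it divides $\xi_k$ by $\alpha$. **We therefore take $\alpha=1$ in all proofs up to the end of Section 4.2.** In that case

$$\|Cu\|\le\|u\|_C\le\|u\|\qquad\forall u\in\mathscr H .$$

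**Lemma 2.1.** *Let $\alpha=1$. Then $\|e_k\|_C\le R$ for all $k\ge0$. Moreover, for $k\ge1$ and $1\le m\le n$,*

$$\|e_k\|_C^2-\|e_{k-1}\|_C^2+\|v_k\|_C^2+\varepsilon_k\big(\|e_k\|^2+\|u_k\|^2\big)\le\varepsilon_k\|\bar u\|^2,\tag{2.1}$$

$$\sum_{k=m}^n\varepsilon_k\big(\|e_k\|^2+\|u_k\|^2\big)\le R^2\Big(1+\sum_{k=m}^n\varepsilon_k\Big),\tag{2.2}$$

$$0\le\langle\xi_k,e_k\rangle\le\|v_k\|_C\|e_k\|_C+\tfrac12\varepsilon_kR^2,\qquad \|\xi_k\|\le2\|v_k\|_C+\varepsilon_kR.\tag{2.3}$$

*Proof.* The inner product of $(S_k)$ with $2e_k$ gives

$$2\langle Cv_k,e_k\rangle+2\langle\xi_k,e_k\rangle+\varepsilon_k\big(\|e_k\|^2+\|u_k\|^2-\|\bar u\|^2\big)=0.\tag{2.4}$$

The second term is nonnegative by monotonicity. The first equals $\|e_k\|_C^2-\|e_{k-1}\|_C^2+\|v_k\|_C^2$. This proves (2.1). In particular,
$$(1+\varepsilon_k)\|e_k\|_C^2\le\|e_{k-1}\|_C^2+\varepsilon_kR^2,$$
so $\|e_k\|_C\le R$ by induction. Summing (2.1) gives (2.2).

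The Cauchy–Schwarz inequality in (2.4) yields the first part of (2.3), and also
$$\varepsilon_k^2\|u_k\|^2\le2\varepsilon_kR\|v_k\|_C+\varepsilon_k^2R^2\le(\|v_k\|_C+\varepsilon_kR)^2 .$$
Since $\|\xi_k\|\le\|v_k\|_C+\varepsilon_k\|u_k\|$, the second part follows. □

## 3. Discrete Asymptotic Aspects

### 3.1. Convergence in the seminorm.

The next proposition is a preliminary step. It adapts the norm comparison used in [8] and [2, Proposition 4.1], together with a subsequence argument in the spirit of Maingé [22]. For coercive $C$, it shows that the condition $\varepsilon_k/\varepsilon_{k+1}\to1$ of [2] is not needed.

**Proposition 3.1.** *Assume $(\mathbf H_1)$ and $\sum\varepsilon_k=\infty$. Then $\|u_k-\bar u\|_C\to0$ and $\xi_k\to0$. If, in addition, $(C+M)^{-1}$ is single-valued and continuous, as it is when $C$ is coercive, then $u_k\to\bar u$ strongly.*

*Proof.* Put $\zeta_k=\|\bar u\|^2-\|u_k\|^2-\|v_k\|_C^2/\varepsilon_k$. We claim that

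$$\|e_k\|_C^2-\|e_{k-1}\|_C^2+\varepsilon_k\|e_k\|^2\le\varepsilon_k\zeta_k,\qquad\limsup_{k\to\infty}\zeta_k\le0.\tag{3.1}$$

The first inequality is (2.1). Suppose that $\zeta_k\ge\eta>0$ along a subsequence. Along it, $\|u_k\|^2\le\|\bar u\|^2-\eta$ and $\|v_k\|_C^2\le\varepsilon_k\|\bar u\|^2\to0$, so $\xi_k\to0$ by (2.3). A weak cluster point of this subsequence is then a zero of $M$ with norm less than $\|\bar u\|$, which is impossible. This proves (3.1).

For every $\eta>0$ and all large $k$, (3.1) gives
$$(1+\varepsilon_k)(\|e_k\|_C^2-\eta)\le\|e_{k-1}\|_C^2-\eta .$$
Since $\prod(1+\varepsilon_k)=\infty$, we obtain $\limsup\|e_k\|_C^2\le\eta$. Hence $\|e_k\|_C\to0$. It follows that $\|v_k\|_C\to0$ and, by (2.3), that $\xi_k\to0$. For the last assertion, note that $u_k=(C+M)^{-1}(Cu_k+\xi_k)$ and $Cu_k+\xi_k\to C\bar u$. □

### 3.2. Estimates for time translations.

In this subsection $\alpha=1$, and we assume that, for some $\delta\in(0,1)$,

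$$\Big|\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\Big|\le\frac1{\alpha\delta}\qquad\forall k\ge1.\tag{$\mathbf H_\delta$}$$

Then $1/\varepsilon_k\le1/\varepsilon_1+(k-1)/\delta$, so $\sum\varepsilon_k=\infty$. The letter $K$ denotes constants that depend only on $\delta$ and on the sequence $\{\varepsilon_k\}$. Its value may change from line to line.

Fix an integer $h\ge1$ and put $w_k=u_{k+h}-u_k$ and $r_k=h\varepsilon_k$. Subtracting $(S_k)$ from $(S_{k+h})$ gives
$$C(w_k-w_{k-1})+(\xi_{k+h}-\xi_k)+\varepsilon_kw_k=(\varepsilon_k-\varepsilon_{k+h})u_{k+h}.$$
Take the inner product with $2w_k$. Using monotonicity and $w_k-w_{k-1}=v_{k+h}-v_k$, we get

$$\|w_k\|_C^2-\|w_{k-1}\|_C^2+\|v_{k+h}-v_k\|_C^2+2\varepsilon_k\|w_k\|^2\le2(\varepsilon_k-\varepsilon_{k+h})\langle u_{k+h},w_k\rangle.\tag{3.2}$$

By $(\mathbf H_\delta)$, we have $|\varepsilon_k-\varepsilon_{k+h}|\le\varepsilon_{k+h}r_k/\delta$. If $r_k\le\delta/2$, this implies $\varepsilon_{k+h}\le2\varepsilon_k$. Young's inequality then shows that, whenever $r_k\le\delta/2$ and $0<\theta\le1$,

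$$\|w_k\|_C^2-\|w_{k-1}\|_C^2+\|v_{k+h}-v_k\|_C^2+(2-\theta)\varepsilon_k\|w_k\|^2\le\frac{2r_k^2}{\delta^2\theta}\,\varepsilon_{k+h}\|u_{k+h}\|^2.\tag{3.3}$$

The sequence $\{u_k\}$ may be unbounded, so we absorb the right-hand side into the energy.

**Lemma 3.1.** *For all $k,h\ge1$, we have $\|u_{k+h}-u_k\|_C\le KR\,(h\varepsilon_k)^\delta$.*

*Proof.* Since $\|w_k\|_C\le2R$, only indices with $r_k\le1$ need attention. Define
$$\gamma_k=2\delta^{-2}r_k^{1+\delta},\qquad V_k=\|w_k\|_C^2+\gamma_k\|e_{k+h}\|_C^2 .$$
Then $V_k\le KR^2$ whenever $r_k\le1$.

Let $k\ge2$ and $r_k\le\delta/2$, and take $\theta=r_k^{1-\delta}$ in (3.3). By (2.1), the right-hand side is at most
$$\gamma_k\big(\|e_{k+h-1}\|_C^2-\|e_{k+h}\|_C^2+2\varepsilon_kR^2\big).$$
Consequently,
$$V_k-V_{k-1}+(2-\theta)\varepsilon_kV_k\le(\gamma_k-\gamma_{k-1})\|e_{k+h-1}\|_C^2+4\varepsilon_k\gamma_kR^2 .$$
Hypothesis $(\mathbf H_\delta)$ gives $\gamma_{k-1}/\gamma_k\ge(1+\varepsilon_k/\delta)^{-2}\ge1-2\varepsilon_k/\delta$. Hence
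$$\big(1+(2-r_k^{1-\delta})\varepsilon_k\big)V_k\le V_{k-1}+KR^2\varepsilon_kr_k^{1+\delta}.$$
Lemma A.1 now gives $V_k\le KR^2r_k^{2\delta}$ whenever $r_k\le1$. □

Call an index $n$ *regular* if $\varepsilon_n\le\min\{\varepsilon_1/2,\delta/8\}$. All large indices are regular. For a regular $n$, put
$$N=N_n=\lfloor\delta/(8\varepsilon_n)\rfloor\ge1,\qquad I_n=\{n-N+1,\dots,n+N\}.$$
Then $\delta/16\le N\varepsilon_n\le\delta/8$ and $n-1\ge\delta(1/\varepsilon_n-1/\varepsilon_1)\ge4N$. For $|k-n|\le2N$, we have $|1/\varepsilon_k-1/\varepsilon_n|\le1/(4\varepsilon_n)$. Together with (2.2), this yields

$$\frac\delta{20}\le N\varepsilon_k\le\frac\delta6\quad(|k-n|\le2N),\qquad\sum_{k=n-N+1}^{n+2N}\varepsilon_k\big(\|e_k\|^2+\|u_k\|^2\big)\le2R^2.\tag{3.4}$$

**Lemma 3.2.** *If $n$ is regular and $1\le h\le N$, then*

$$\sum_{k\in I_n}\|v_{k+h}-v_k\|_C^2+\frac1N\sum_{k\in I_n}\|u_{k+h}-u_k\|^2\le KR^2\Big(\frac hN\Big)^{2\delta}.\tag{3.5}$$

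*Proof.* For $k\in I_n$, (3.4) gives $r_k\le\delta h/(6N)\le\delta/2$. Sum (3.3) with $\theta=1$ over $I_n$. By (3.4),
$$\sum_{k\in I_n}\Big(\|v_{k+h}-v_k\|_C^2+\frac{\delta}{20N}\|w_k\|^2\Big)\le\|w_{n-N}\|_C^2+KR^2\Big(\frac hN\Big)^2 .$$
Lemma 3.1 and (3.4) bound the first term on the right by $KR^2(h/N)^{2\delta}$. The second satisfies the same bound because $h\le N$. □

The second sum in (3.5) involves the full norm. This is what controls the directions that $C$ does not see.

## 4. The Implicit Algorithms

### 4.1. Strong convergence to a zero of the monotone operator.

**Theorem 4.1.** *Assume $(\mathbf H_1)$, and let $\{u_k\}$ be generated by $(S_k)$.*

1. *If $(\mathbf H_\delta)$ holds with $0<\delta<1$, then $\|\xi_k\|\le K\alpha R\,(\varepsilon_k/\alpha)^{(1+\delta)/2}$ for all $k\ge1$.*
2. *If $(\mathbf H_\delta)$ holds with $1/2<\delta<1$, then $\sup_{k\ge1}\|u_k\|\le KR$ and $u_k\to\bar u$ strongly.*
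3. *If (1.2) holds, then $u_k\to\bar u$ strongly.*

*The constant $K$ depends only on $\delta$ and on the sequence $\{\varepsilon_k/\alpha\}$.*

*Proof.* (1) For any integer $H\ge1$,
$$Hv_k=(u_{k+H}-u_k)-\sum_{h=1}^H(v_{k+h}-v_k).$$
Hence, for every finite set $I$ of positive integers,

$$\sum_{k\in I}\|v_k\|_C^2\le\frac2{H^2}\sum_{k\in I}\|u_{k+H}-u_k\|_C^2+\frac2H\sum_{h=1}^H\sum_{k\in I}\|v_{k+h}-v_k\|_C^2.\tag{4.1}$$

Let $n$ be regular. Take $I=I_n$ and $H=\lceil\sqrt N\rceil$, so that $H\le\min\{N,2\sqrt N\}$. Lemma 3.2 gives
$$\sum_{k\in I_n}\|v_k\|_C^2\le KR^2\Big(\frac N{H^2}+1\Big)\Big(\frac HN\Big)^{2\delta}\le KR^2N^{-\delta}.$$
So there is an index $m$ with $n-N<m\le n$ and $\|v_m\|_C^2\le KR^2N^{-1-\delta}$.

For $k\in I_n$, inequality (3.3) with $h=\theta=1$ implies
$$\|v_{k+1}\|_C^2\le\|v_k\|_C^2+KN^{-2}\varepsilon_{k+1}\|u_{k+1}\|^2 .$$
Summing over $m\le k<n$ and using (3.4), we obtain $\|v_n\|_C^2\le KR^2N^{-1-\delta}$. Thus

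$$\|v_n\|_C\le KR\,\varepsilon_n^{(1+\delta)/2}.\tag{4.2}$$

If $n$ is not regular, then $\varepsilon_n>\min\{\varepsilon_1/2,\delta/8\}$, and (4.2) follows from $\|v_n\|_C\le2R$. Since $\{\varepsilon_k\}$ is bounded, (2.3) and (4.2) prove (1).

(2) Let $n$ be regular, and consider the dyadic averages
$$a_j=2^{-j}\sum_{i=0}^{2^j-1}u_{n+i},\qquad a_0=u_n .$$
They satisfy
$$a_{j+1}-a_j=2^{-j-1}\sum_{i=0}^{2^j-1}\big(u_{n+i+2^j}-u_{n+i}\big).$$
If $2^j\le N$, the Cauchy–Schwarz inequality and (3.5) with $h=2^j$ give
$$\|a_{j+1}-a_j\|^2\le2^{-j}\sum_{k\in I_n}\|u_{k+2^j}-u_k\|^2\le KR^2\Big(\frac{2^j}N\Big)^{2\delta-1}.$$

Let $1/N\le\eta\le1$, and choose an integer $\ell\ge0$ with $\eta N/2<2^\ell\le\eta N$. Because $\delta>1/2$, summing a geometric series gives $\|u_n-a_\ell\|\le KR\eta^{\delta-1/2}$. By convexity, $\|a_\ell-\bar u\|^2\le2^{-\ell}\sum_{k\in I_n}\|e_k\|^2$. In view of (3.4), we arrive at

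$$\|e_n\|\le KR\,\eta^{\delta-1/2}+K\Big(\frac1\eta\sum_{k\in I_n}\varepsilon_k\|e_k\|^2\Big)^{1/2}.\tag{4.3}$$

Taking $\eta=1$ and using (3.4), we get $\|u_n\|\le KR$. For indices that are not regular, the same bound follows from (2.2) with $m=n$.

Now fix $\eta\in(0,1]$ and let $n\to\infty$. Then $N\to\infty$ and $n-N\ge3n/4\to\infty$. Summing (3.1) gives
$$\sum_{k\in I_n}\varepsilon_k\|e_k\|^2\le\|e_{n-N}\|_C^2+\sum_{k\in I_n}\varepsilon_k\zeta_k .$$
The first term on the right tends to zero by Proposition 3.1. The second has nonpositive upper limit, because $\sum_{k\in I_n}\varepsilon_k\le1$ and $\limsup\zeta_k\le0$. Hence (4.3) yields $\limsup\|e_n\|\le KR\eta^{\delta-1/2}$. Letting $\eta\to0$ proves (2).

(3) Under (1.2), there is $\delta\in(1/2,1)$ for which the inequality in $(\mathbf H_\delta)$ holds for all large $k$. Discard finitely many iterations and apply (2). □

For instance, (1.2) holds for $\varepsilon_k=ck^{-q}$ with $c>0$ and $0<q<1$, and for $\varepsilon_k=c/k$ with $c>\|C\|/2$.

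### 4.2. The case $\varepsilon_k=\frac{\alpha d}{k+\kappa}$, $d>0$.

**Theorem 4.2.** *Assume $(\mathbf H_1)$ with $\varepsilon_k=\alpha d/(k+\kappa)$, where $d>0$ and $\kappa\ge0$. Let $\{u_k\}$ be generated by $(S_k)$, and let $\phi(d)=\min\{1,(1+d)/2\}$. Then:*

1. *$\|\xi_k\|\le K\alpha R\,k^{-\phi(d)}$ for all $k\ge1$, where $K$ depends only on $d$ and $\kappa$;*
2. *if $d>1/2$, then $u_k\to\bar u$ strongly;*
3. *if $d\ge1$, then $k\|u_k-u_{k-1}\|_C\to0$ and $k\xi_k\to-\alpha d\,\bar u$ strongly;*
4. *$\langle\xi_k,u_k-\bar u\rangle=o(k^{-\phi(d)})$.*

*Proof.* Hypothesis $(\mathbf H_\delta)$ holds for every $\delta\in(0,1)$ with $\delta\le d$.

• Suppose $d<1$, and take $\delta=d$. Theorem 4.1 gives (1) and (2). Assertion (4) follows from (2.3), (4.2) and $\|e_k\|_C\to0$.

• Suppose $d\ge1$, and take $\delta=3/4$. Theorem 4.1 gives (2) and $\|u_k\|\le KR$ for $k\ge1$. For $h\ge1$ and $w_k=u_{k+h}-u_k$, Lemma 3.1 gives

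$$\sum_{k\ge h}\|w_k\|_C^2\le KR^2\sum_{k\ge h}(h/k)^{3/2}\le KR^2h.\tag{4.4}$$

We now keep the right-hand side of (3.2) in telescoping form, as is done for the velocity of the flow in [11, Theorem 2.4]. Put
$$t_k=k+\kappa,\qquad W_k=t_{k+1}t_{k+h+1}\|w_k\|_C^2 .$$
Multiply (3.2) by $t_kt_{k+h}$ and use the identity $2\langle u_{k+h},w_k\rangle=\|u_{k+h}\|^2-\|u_k\|^2+\|w_k\|^2$. This gives
$$t_kt_{k+h}\big(\|w_k\|_C^2-\|w_{k-1}\|_C^2+\|v_{k+h}-v_k\|_C^2\big)+d(t_k+t_{k+h})\|w_k\|^2\le dh\big(\|u_{k+h}\|^2-\|u_k\|^2\big).$$
Since $t_{k+1}t_{k+h+1}=t_kt_{k+h}+t_k+t_{k+h}+1$ and $d\ge1$, it follows that

$$W_k-W_{k-1}+t_kt_{k+h}\|v_{k+h}-v_k\|_C^2\le\|w_k\|_C^2+dh\big(\|u_{k+h}\|^2-\|u_k\|^2\big).\tag{4.5}$$

First take $h=1$, and set $E_k=t_kt_{k+1}\|v_k\|_C^2$. By (4.5), the sequence
$$E_k-d\|u_k\|^2-\sum_{j=1}^k\|v_j\|_C^2\qquad(k\ge1)$$
is nonincreasing. Its first term is at most $KR^2$. The two subtracted terms converge and are bounded by $KR^2$, by Theorem 4.1 and (4.4). Therefore $E_k\le KR^2$, and $E_k$ converges to some $E_\infty\ge0$. With (2.3), this proves (1). Assertion (4) follows from (1), (2) and the Cauchy–Schwarz inequality.

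It remains to show that $E_\infty=0$. For general $h$, sum (4.5) over $h<k\le n$. The last term telescopes to a difference of two sums of $h$ terms each. So, for all $n\ge h$,

$$W_n+\sum_{k=h+1}^nt_kt_{k+h}\|v_{k+h}-v_k\|_C^2\le h^2\rho_h,\tag{4.6}$$

where
$$\rho_h=\frac{t_{h+1}t_{2h+1}}{h^2}\|u_{2h}-u_h\|_C^2+\frac{KR^2}h+2d\sup_{k>h}\big|\|u_k\|^2-\|\bar u\|^2\big| .$$
By (2), $\rho_h\to0$ as $h\to\infty$.

For any integer $N\ge1$, apply (4.1) with $I=\{N+1,\dots,2N\}$ and $H=\lceil\sqrt N\rceil$. By (4.6),
$$N\sum_{k=N+1}^{2N}\|v_k\|_C^2\le2\rho_H+\frac8H\sum_{h=1}^H\rho_h .$$
As $N\to\infty$, the right-hand side tends to $0$ and the left-hand side tends to $E_\infty/2$. Hence $k\|v_k\|_C\to0$, and
$$k\xi_k=-kCv_k-k\varepsilon_ku_k\longrightarrow-d\bar u .$$
This proves (3). □

**Remark 4.1.** For $d<1$, the algorithm has a better worst-case rate than the flow it discretizes. If $M$ is the rotation of $\mathbb R^2$ by $\pi/2$, the solutions of $\dot u+Mu+(d/t)u=0$ satisfy $\|Mu(t)\|=\|u(t_0)\|(t_0/t)^d$. The gain comes from the term $\|v_{k+h}-v_k\|_C^2$ in (3.2), which has no continuous counterpart.

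**Remark 4.2.** Theorem 4.2 of [2] is stated for $\varepsilon_k=d'/(\beta(k-d'-1))$, where $\beta$ is the coercivity constant of $C$. After a shift of the index, this is our sequence with $d=d'/(\alpha\beta)$. For $C=I$, and for the primal-dual preconditioner of [2], we have $\alpha\beta\le1$. Then $d\ge d'$, and our theorem implies the rates stated there.

For general $C$, the normalization by $\alpha$ is needed. For example, $C=3I$ and $d'=3$ give $d=1/3$, and by Theorem 5.1(2) the worst-case exponent is then $2/3$ rather than $1$.

### 4.3. Application to composite convex minimization.

Let $\mathscr H=\mathscr X\times\mathscr Y$, let $M$ be given by (1.1), and write $u_k=(x_k,\lambda_k)$.

**Theorem 4.3.** *Assume $(\mathbf H_0)$, and let $C$ and $\{\varepsilon_k\}$ be as in $(\mathbf H_1)$.*

1. *If (1.2) holds, then $x_k\to\bar x$ and $\lambda_k\to\bar\lambda$ strongly.*
2. *If $\varepsilon_k=\alpha d/(k+\kappa)$ with $d>0$ and $\kappa\ge0$, then*
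$$\operatorname{dist}\big(-A^*\lambda_k,\partial f(x_k)\big)+\operatorname{dist}\big(Ax_k,\partial g^*(\lambda_k)\big)=\mathscr O\big(k^{-\phi(d)}\big),$$
$$\mathscr L(x_k,\bar\lambda)-\mathscr L(\bar x,\lambda_k)=o\big(k^{-\phi(d)}\big).$$

*Proof.* Assertion (1) is Theorem 4.1(3). In (2), each distance is at most $\|\xi_k\|/\tau$. Adding the subgradient inequalities for $\mathscr L(\cdot,\lambda_k)$ at $x_k$ and for $-\mathscr L(x_k,\cdot)$ at $\lambda_k$ gives
$$0\le\mathscr L(x_k,\bar\lambda)-\mathscr L(\bar x,\lambda_k)\le\tau^{-1}\langle\xi_k,u_k-\bar u\rangle .$$
Now apply Theorem 4.2. □

Consider the preconditioner of [2],
$$C=\begin{pmatrix}I&-\tau A^*\\-\tau A&I\end{pmatrix}.$$
It has norm $\alpha=1+\tau\|A\|$ and is positive semidefinite when $\tau\|A\|\le1$. With $\sigma_k=1/(1+\varepsilon_k)$, the scheme $(S_k)$ becomes
$$\begin{cases}x_k=\operatorname{prox}_{\tau\sigma_kf}\big(\sigma_k(x_{k-1}-\tau A^*\lambda_{k-1})\big),\\ \lambda_k=\operatorname{prox}_{\tau\sigma_kg^*}\big(\sigma_k(\lambda_{k-1}+\tau A(2x_k-x_{k-1}))\big).\end{cases}$$
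Theorem 4.3 thus covers the critical step $\tau\|A\|=1$, which is excluded in [2].

For this particular $C$, the map
$$(C+M)^{-1}(p,q)=\big(\operatorname{prox}_{\tau f}p,\ \operatorname{prox}_{\tau g^*}(q+2\tau A\operatorname{prox}_{\tau f}p)\big)$$
is continuous. By Proposition 3.1, strong convergence then holds for every positive nonsummable sequence $\varepsilon_k\to0$.

### 4.4. Application to linearly constrained minimization.

When $g$ is the indicator function of a point $b\in\mathscr Y$, problem $(\mathscr P)$ is the minimization of $f$ subject to $Ax=b$.

**Theorem 4.4.** *In the setting of Theorem 4.3(2), with this choice of $g$,*
$$\|Ax_k-b\|+|f(x_k)-f(\bar x)|=\mathscr O\big(k^{-\phi(d)}\big).$$
*If $d\ge1$, then*
$$k(Ax_k-b)\to\frac{\alpha d}\tau\,\bar\lambda\quad\text{strongly},\qquad k\big(f(x_k)-f(\bar x)\big)\to-\frac{\alpha d}\tau\|\bar\lambda\|^2 .$$

*Proof.* The second component of $\xi_k$ is $\tau(b-Ax_k)$, so the statements about the constraint follow from Theorem 4.2. The gap estimate in Theorem 4.3 reads
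$$f(x_k)-f(\bar x)=-\langle\bar\lambda,Ax_k-b\rangle+o(k^{-\phi(d)}),$$
which gives the statements about the values. □

The choice $C(x,\lambda)=(0,\lambda)$, for which $\alpha=1$, is now allowed. It gives the regularized method of multipliers
$$\begin{cases}x_k=\operatorname*{argmin}_x\Big\{\tau f(x)+\frac{\varepsilon_k}2\|x\|^2+\frac{\sigma_k}2\|\lambda_{k-1}+\tau(Ax-b)\|^2\Big\},\\ \lambda_k=\sigma_k\big(\lambda_{k-1}+\tau(Ax_k-b)\big).\end{cases}$$
This $C$ need not be admissible: take, for example, $f=0$ and a noninjective $A$. Nevertheless, under $(\mathbf H_0)$ alone, $x_k$ converges strongly to the minimum norm solution when $\varepsilon_k=d/(k+\kappa)$ with $d>1/2$.

## 5. Examples for Sharpness

For $d\ge1$, Theorem 4.2(3) shows that $\|\xi_k\|$ has exact order $1/k$ whenever $\bar u\ne0$. The remaining sharpness claims are as follows. Sequences in $\ell^2$ are indexed from $0$.

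**Theorem 5.1.** *Let $\kappa\ge0$, $\varepsilon_k=d/(k+\kappa)$ and $u_0=0$.*

1. *Let $0<d\le1/2$, $\mathscr H=\ell^2\times\mathbb R$ and $C(x,y)=(x,0)$. There is a maximally monotone operator $M$ with a zero for which the sequence generated by $(S_k)$ is unbounded.*
2. *Let $0<d<1$, $\mathscr H=\ell^2$ and $C=I$. For every positive sequence $\omega_k\to0$, there is a continuous affine monotone operator $M$ with a zero such that*
$$\sup_{k\ge1}\ \omega_k^{-1}k^{(1+d)/2}\|Mu_k\|=+\infty .$$

For $d=1/2$, the two sides of (1.2) are equal, so its strict inequality cannot be relaxed. The parameters in (1) also satisfy the conditions of [2, Theorem 4.1]. That theorem therefore does not extend unchanged to semidefinite preconditioners.

The three examples below prove Theorem 5.1. In them, $0<d<1$, the integer $N$ is large, and $c,K$ are positive constants depending only on $d$ and $\kappa$.

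**Example 5.1 (The backward shift).** Let $(Tx)_i=x_{i+1}$ and $B=I-T$ on $\ell^2$. Expanding the squares gives

$$\langle Bx,x\rangle=\tfrac12x_0^2+\tfrac12\|Bx\|^2.\tag{5.1}$$

For $z\in\ell^2$, the operator $M_zx=B(x-z)$ is thus continuous and monotone, and it vanishes at $z$. Let $x^k$ be the iterates of $(S_k)$ for $M_z$, with $C=I$ and $x^0=0$. The vectors $p^k=z-x^k$ depend linearly and continuously on $z$, and they satisfy

$$(2+\varepsilon_k-T)p^k=p^{k-1}+\varepsilon_kz,\qquad p^0=z.\tag{5.2}$$

Let $Y_1,\dots,Y_N$ be independent geometric random variables with
$$\mathbb P(Y_k=i)=(1+\varepsilon_k)(2+\varepsilon_k)^{-i-1},\qquad i\ge0 .$$
Then $\mathbb EY_k=\sigma_k=1/(1+\varepsilon_k)$ and $\operatorname{Var}Y_k\le2$. The Neumann series gives $(2+\varepsilon_k-T)^{-1}=\sigma_k\mathbb E[T^{Y_k}]$, so (5.2) becomes
$$p^k=\mathbb E[T^{Y_k}]\big(\sigma_kp^{k-1}+(1-\sigma_k)z\big).$$

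Let $J\in\{1,\dots,N\}$ be independent of the $Y_k$, with $\mathbb P(J\le j)=\prod_{i=j+1}^N\sigma_i$. Put $X=Y_J+\dots+Y_N$. Unrolling the recursion gives $p^N=\mathbb E[T^X]z$, that is,

$$p^N_i=\mathbb E\,z_{X+i}\qquad(i\ge0).\tag{5.3}$$

Since $\ln(1+\varepsilon_i)=d/i+\mathscr O(i^{-2})$, we have
$$c\,j^{d-1}N^{-d}\le\mathbb P(J=j)\le K\,j^{d-1}N^{-d}\qquad(1\le j\le N).$$

Put $Z=N-X$. Given $J=j$, the variable $Z-j$ has variance at most $2N$. Its mean is $-1+\sum_{i=j}^N(1-\sigma_i)$, which is $\mathscr O(\ln N)$ uniformly in $j$. For large $N$, Chebyshev's inequality therefore gives
$$\mathbb P\big(|Z-j|\ge s\mid J=j\big)\le3N/s^2\qquad(s>0).$$

We draw two consequences. For $3\sqrt N\le s\le N/3$,

$$\mathbb P(s<Z<4s)\ge\tfrac23\,\mathbb P(2s\le J\le3s)\ge c\,(s/N)^d.\tag{5.4}$$

For $s>0$, comparison with an integral gives

$$\mathbb P(Z\le-s)\le KN^{1-d}\sum_{j\ge1}\frac{j^{d-1}}{(s+j)^2}\le KN^{1-d}s^{d-2}.\tag{5.5}$$

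**Example 5.2 (Unbounded iterates for $d\le1/2$).** By (5.3), the linear functional $z\mapsto\sqrt N\,p_0^N$ has squared norm $N\sum_i\mathbb P(X=i)^2$.

Let $D_N$ be the set of numbers $s=3\cdot4^\ell\sqrt N$, with $\ell=0,1,\dots$, that do not exceed $N/3$. The intervals $(s,4s)$, for $s\in D_N$, are disjoint, and each contains at most $4s$ integers. By the Cauchy–Schwarz inequality and (5.4),
$$N\sum_i\mathbb P(X=i)^2\ge N\sum_{s\in D_N}\frac{\mathbb P(s<Z<4s)^2}{4s}\ge c\sum_{s\in D_N}\Big(\frac sN\Big)^{2d-1}\ge c\,\#D_N .$$
The last step uses $d\le1/2$. Since $\#D_N\to\infty$, the uniform boundedness principle provides $z\in\ell^2$ such that $\sup_k\sqrt k\,|p_0^k|=\infty$.

Fix this $z$, and define for $k\ge1$
$$y_k=\frac{|p_0^k|}{\sqrt{2\varepsilon_k}},\qquad u_k=(x^k,y_k),\qquad\xi_k=(-Bp^k,-\varepsilon_ky_k).$$
The sequence $\{y_k\}$ is unbounded. With $C(x,y)=(x,0)$ and $u_0=0$, we have $C(u_k-u_{k-1})+\xi_k+\varepsilon_ku_k=0$.

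We check that the pairs $(u_k,\xi_k)$, together with $((z,0),0)$, form a monotone set. Since $y_iy_j\ge0$ and $\varepsilon_i+\varepsilon_j\ge2\sqrt{\varepsilon_i\varepsilon_j}$,
$$(\varepsilon_iy_i-\varepsilon_jy_j)(y_i-y_j)\le\big(\sqrt{\varepsilon_i}\,y_i-\sqrt{\varepsilon_j}\,y_j\big)^2\le\tfrac12\big(p_0^i-p_0^j\big)^2 .$$
Hence (5.1) gives
$$\langle\xi_i-\xi_j,u_i-u_j\rangle=\langle B(p^i-p^j),p^i-p^j\rangle-(\varepsilon_iy_i-\varepsilon_jy_j)(y_i-y_j)\ge0 .$$
Similarly,
$$\langle\xi_k,u_k-(z,0)\rangle=\langle Bp^k,p^k\rangle-\tfrac12(p_0^k)^2\ge0 .$$

Let $M$ be a maximally monotone extension of this set. Then $(z,0)$ is a zero of $M$. By uniqueness, $\{u_k\}$ is the sequence that $(S_k)$ generates from $u_0=0$. This proves Theorem 5.1(1). □

**Example 5.3 (Optimality of the exponent for $d<1$).** Let $n=\lceil\sqrt N\rceil$ and $H=(L+12)n$, where the positive integer $L$ is chosen below. In Example 5.1, take for $z$ the indicator of the integers in the interval $(N+H-12n,\ N+H-3n)$. Then $0<\|z\|\le3\sqrt n$.

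By (5.3), (5.4) and (5.5),
$$p_H^N=\mathbb P(3n<Z<12n)\ge cN^{-d/2},\qquad p_0^N\le\mathbb P(Z\le-Ln)\le KL^{d-2}N^{-d/2}.$$
Fix $L$, independently of $N$, so that $KL^{d-2}\le c/2$. Then
$$\tfrac c2N^{-d/2}\le p_H^N-p_0^N=-\sum_{i=0}^{H-1}(Bp^N)_i\le\sqrt H\,\|Bp^N\| .$$

We have $M_zx^N=-Bp^N$ and $\sqrt H\,\|z\|\le K\sqrt N$. So, for all large $N$, the bounded linear map $z\mapsto M_zx^N$ has norm at least $c\,N^{-(1+d)/2}$. After multiplication by $\omega_N^{-1}N^{(1+d)/2}$, these norms tend to infinity. The uniform boundedness principle gives a single $z\in\ell^2$ for which $M=M_z$ satisfies Theorem 5.1(2). □

## 6. Conclusion and Comments

The scheme of [2] selects the minimum norm zero for every nonzero bounded self-adjoint positive semidefinite preconditioner, provided that the parameters vanish and satisfy (1.2). For $\varepsilon_k=d\|C\|/(k+\kappa)$, its worst-case behaviour under $(\mathbf H_1)$ is now determined.

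| Range of $d$ | Iterates | Residual |
|---|---|---|
| $0<d\le1/2$ | converge to $\bar u$ in the $C$-seminorm, but may be unbounded | $\mathscr O(k^{-(1+d)/2})$, sharp |
| $1/2<d<1$ | converge strongly to $\bar u$ | $\mathscr O(k^{-(1+d)/2})$, sharp |
| $d\ge1$ | converge strongly to $\bar u$ | $k\xi_k\to-\alpha d\,\bar u$ |

The threshold concerns the whole class $(\mathbf H_1)$. Particular pairs $(C,M)$ may converge below it, as Proposition 3.1 shows. Our divergence example is infinite-dimensional, and its operator is obtained by maximal extension. We do not know whether the threshold can be lowered in a fixed finite dimension, or for the method of multipliers of Section 4.4.

## Appendix A. A Comparison Lemma for Nonnegative Real Sequences

**Lemma A.1.** *Let $0<\delta<1$, $h\ge1$ and $c\ge0$. Let $\varepsilon_k>0$ satisfy $|1/\varepsilon_{k+1}-1/\varepsilon_k|\le1/\delta$ for all $k\ge1$, and put $r_k=h\varepsilon_k$. Suppose that the nonnegative numbers $V_k$ satisfy $V_k\le c$ whenever $r_k\le1$, and*
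$$\big(1+(2-r_k^{1-\delta})\varepsilon_k\big)V_k\le V_{k-1}+c\,\varepsilon_kr_k^{1+\delta}$$
*whenever $k\ge2$ and $r_k\le\delta/2$. Then $V_k\le Kc\,r_k^{2\delta}$ whenever $r_k\le1$, where $K$ depends only on $\delta$ and $\varepsilon_1$.*

*Proof.* For $0<\varepsilon\le\delta/2$, put $q=(1-\varepsilon/\delta)^{-1}\in[1,2]$. Taylor's formula and convexity give a constant $K_0=K_0(\delta)>0$ such that
$$q^{2\delta}\le1+2\varepsilon+K_0\varepsilon^2,\qquad q^{1+\delta}\ge1+2\varepsilon+\frac{1-\delta}\delta\,\varepsilon .$$
Define
$$\psi(r)=r^{2\delta}-\mu r^{1+\delta},\qquad\mu=\frac{\delta(K_0+2)}{1-\delta}.$$
If $\varepsilon\le r\le1$, then $\varepsilon^2r^{2\delta}\le\varepsilon r^{1+\delta}$ and $r^{1-\delta}\psi(r)\le r^{1+\delta}$. Therefore

$$\psi(qr)\le(1+2\varepsilon)\psi(r)-2\varepsilon r^{1+\delta}\le\big(1+(2-r^{1-\delta})\varepsilon\big)\psi(r)-\varepsilon r^{1+\delta}.\tag{A.1}$$

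Since $2\delta<1+\delta$, we can choose $\rho\in(0,\delta/2]$, depending only on $\delta$, such that $\psi$ is strictly increasing on $[0,2\rho]$. Put $\Gamma=1/\psi(\min\{\rho,\varepsilon_1\})\ge1$. We prove by induction on $k$ that
$$r_k\le2\rho\quad\Longrightarrow\quad V_k\le\Gamma c\,\psi(r_k).$$

Let $r_k\le2\rho$. If $k=1$ or $r_k>\rho$, then $r_k\ge\min\{\rho,\varepsilon_1\}$, so $V_k\le c\le\Gamma c\,\psi(r_k)$.

Otherwise $k\ge2$ and $\varepsilon_k\le r_k\le\rho$. With $q=(1-\varepsilon_k/\delta)^{-1}$, the hypothesis on $\{\varepsilon_k\}$ gives $r_{k-1}\le qr_k\le2\rho$. By the induction hypothesis, $V_{k-1}\le\Gamma c\,\psi(qr_k)$. The recursion and (A.1) then yield
$$\big(1+(2-r_k^{1-\delta})\varepsilon_k\big)V_k\le\Gamma c\big(\psi(qr_k)+\varepsilon_kr_k^{1+\delta}\big)\le\Gamma c\big(1+(2-r_k^{1-\delta})\varepsilon_k\big)\psi(r_k),$$
which completes the induction.

Thus $V_k\le\Gamma c\,r_k^{2\delta}$ when $r_k\le2\rho$. When $2\rho<r_k\le1$, we have $V_k\le c\le\rho^{-2\delta}c\,r_k^{2\delta}$. □

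## References

[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] F. Battahi, Z. Chbani, H. Riahi, Preconditioned Tikhonov regularised monotone dynamical systems and applications to primal-dual algorithm in convex optimization, J. Nonlinear Var. Anal. 10 (2026), 965–989.

[3] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis. 40 (2011), 120–145.

[4] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[5] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978), 329–345.

[6] N. Lehdili, A. Moudafi, Combining the proximal algorithm and Tikhonov regularization, Optimization 37 (1996), 239–252.

[7] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

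[8] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753–3763.

[9] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

[10] J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration, Adv. Neural Inf. Process. Syst. 36 (2023).

[11] R.I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, J. Complexity 94 (2026), 102029; arXiv:2406.00852.

[12] R.I. Boţ, E. Chenchene, J.M. Fadili, Fast Krasnoselskii–Mann method with overrelaxation and preconditioners, arXiv:2411.18574.

[13] S. Zhang, X. Zhou, J. Zhang, SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate, arXiv:2611.37074.

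[14] K. Bredies, E. Chenchene, D.A. Lorenz, E. Naldi, Degenerate preconditioned proximal point algorithms, SIAM J. Optim. 32 (2022), 2376–2401.

[15] D. Sun, Y. Yuan, G. Zhang, X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, arXiv:2403.18618.

[16] S. Zhang, H. Zhang, H. Wang, HPPP: Halpern-type preconditioned proximal point algorithms and applications to image restoration, arXiv:2407.13120.

[17] L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742.

[18] X. Li, R.T. Rockafellar, D. Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519.

[19] H.W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, Math. Z. 183 (1983), 311–341.

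[20] J. Simon, Sobolev, Besov and Nikolskii fractional spaces: imbeddings and comparisons for vector valued spaces on an interval, Ann. Mat. Pura Appl. 157 (1990), 117–148.

[21] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757–772.

[22] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.
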